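\documentclass[10pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,adjustbox,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kt}{\widetilde{\kappa}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\T}{^{\top}}
\newcommand{\xs}{x^*}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Coupled Accelerated SGD For Least Squares Regression:\\
Trimmed Condition Numbers and Sub-Gaussian Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

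\begin{document}
\maketitle

\begin{abstract}
Accelerated stochastic gradient descent attains the minimax risk $\sigma^2d/n$ for streaming least squares after $\Ot(\sqrt{\kappa\kt})$ samples, where $\kappa$ and $\kt$ are the condition number and the statistical condition number \citep{Jain18}. This guarantee is governed by the single smallest eigenvalue of the Hessian, and it holds only in expectation. We lift both restrictions under the same moment assumptions, by running several copies of the method on the same samples and searching the span of their outputs. With $O(k+1)$ stored vectors, $\kappa$ improves to a number $\kappa_k$ that ignores the $k$ smallest eigenvalues. With $O(k+\log(n/\delta))$ vectors, the variance term is $O(\sigma^2(d+\log(1/\delta))/n)$ with probability $1-\delta$, even for heavy-tailed and misspecified data, after $\Ot(\sqrt{\kappa_k\kt}+\kt(k+\log(1/\delta)))$ samples. The sample cost of confidence is therefore additive, and up to logarithms it equals what an estimator with unlimited memory must pay. The main tool is a determinant inequality which shows that a stochastic gradient method is very unlikely to fail in many directions at once.
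\end{abstract}

\section{Introduction}

When data arrive as a stream and a $d\times d$ matrix is too large to keep, regression problems are usually solved by stochastic gradient descent (SGD). We study how many samples such methods need for
\[
\min_{x\in\R^d}P(x),\qquad P(x)=\tfrac12\,\E_{(a,b)\sim\cD}(b-a\T x)^2 .
\]
An algorithm starts at $x_0$, reads $n$ independent samples once, and returns $\hat x$. Let $\xs$ be the minimizer, let $H=\E[aa\T]$, and let $\Delta_0=P(x_0)-P(\xs)$.

\citet[Theorem 1 and Corollary 2]{Jain18} proved that tail-averaged accelerated SGD (ASGD) satisfies
\begin{equation}\label{eq:jain}
\E P(\hat x)-P(\xs)\le C\exp\Big(-\frac{n}{20\sqrt{\kappa\kt}}\Big)\Delta_0+11\frac{\sigma^2d}{n}
\qquad\text{for } n\ge C\sqrt{\kappa\kt}\log(d\kappa\kt).
\end{equation}
The parameters are defined in Section~\ref{sec:defs}. We call the two terms the \emph{bias} and the \emph{variance}, and we call the required sample size the \emph{burn-in}.

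Estimators that store the data are better than \eqref{eq:jain} in two respects. Small eigenvalues of $H$ do not affect them. Their robust versions also attain the sub-Gaussian risk $\sigma^2(d+\log(1/\delta))/n$ with probability $1-\delta$ under weak moment conditions \citep{LM20}. We ask how much of this advantage a few extra vectors of memory can recover.

\begin{table}[t]
\centering
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Guarantee & Variance & Burn-in & Vectors stored\\
\hline
ASGD \citep{Jain18} & expectation & $\sigma^2d/n$ & $\sqrt{\kappa\kt}$ & $1$\\
\hline
Theorem~\ref{thm:exp} & expectation & $\sigma^2d/n$ & $\sqrt{\kappa_k\kt}$ & $k+1$\\
\hline
ASGD with the median rule of \citet{HS16} & probability $1-\delta$ & $\sigma^2dL/n$ & $\sqrt{\kappa\kt}\cdot L$ & $L$\\
\hline
Theorem~\ref{thm:hp}, $k=0$ & probability $1-\delta$ & $\sigma^2(d+L)/n$ & $\sqrt{\kappa\kt}+\kt L$ & $L+\log n$\\
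\hline
Theorem~\ref{thm:hp} & probability $1-\delta$ & $\sigma^2(d+L)/n$ & $\sqrt{\kappa_k\kt}+\kt(k+L)$ & $k+L+\log n$\\
\hline
\end{tabular}
\end{adjustbox}
\caption{Single-pass guarantees, with $L=\log(1/\delta)$ and $\kt\le\kappa_k\le\kappa_0=\kappa$. Constants are omitted. The burn-in column also omits logarithms of $\kappa$ and $n$, but it shows the full dependence on $\delta$.}
\label{tab:comp}
\end{table}

\subsection{Review: Block Methods with Exact Gradients}
With exact gradients, small eigenvalues have a classical remedy. Block conjugate gradient with $k+1$ vectors converges as if the $k$ smallest eigenvalues were absent \citep{OLeary80}. Its analysis uses orthogonality relations for one fixed matrix. In a stream, every product involves a different random matrix, and these relations are lost. Conjugate gradient also has no sampling failures to guard against.

\subsection{A thought experiment: Can a Failed Run be Repaired?}
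Two informal examples motivate the method. First, suppose that $H$ has one tiny eigenvalue and that ASGD is tuned for the others. The run stalls along one direction. Start a second run elsewhere and give it the \emph{same} samples. The label noise cancels in the difference of the two runs, and what remains points along the stalled direction. A one-dimensional regression on the line through the two outputs then finishes the job.

Second, suppose that one sample is enormous. It can ruin the run. However, $aa\T$ has rank one, so this sample moves the outputs of all coupled runs along a single common direction. A spare run can again reveal that direction.

Both failures have low rank. Independent repetition, the usual route to high confidence, makes no use of this. It splits the stream into $\log(1/\delta)$ parts and pays for the burn-in in each of them. To do better, we must show that all large deviations of ASGD have low rank, including those caused by many ordinary samples acting together.

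\subsection{Contributions}
We improve \eqref{eq:jain} in two ways without strengthening its distributional assumptions; see Table~\ref{tab:comp}.

Theorem~\ref{thm:exp} replaces the smallest eigenvalue in the rate by the $(k+1)$-st smallest. The gain is unbounded already for $k=1$, where memory and time per sample are still $O(d)$.

Theorem~\ref{thm:hp} gives the sub-Gaussian risk. To our knowledge, it is the first such bound with an accelerated burn-in. Its requirement on $\delta$ is optimal up to logarithms of $\kappa$ and $n$.

There are two new ingredients in the analysis. (a) We prove the inequality $\E\det G\le\det\E G$ for Gram matrices of coupled runs. It converts mean-square estimates into exponential tail bounds while using only four moments. (b) We construct auxiliary runs whose span captures the large deviations caused by the label noise, although that noise is never observed.

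\subsection{Related Work}
\paragraph{Accelerated Stochastic Approximation:}
Our base recursion and its $H^{-1}$-weighted potential are adapted from \citet{Jain18}. \citet{CDF26} extend their result to generalized linear prediction and refine the variance under misspecification. For least squares, their optimization term remains $\sqrt{\kappa\kt}$ and their bound is in expectation. \citet{VF22} and \citet{Li24} avoid the smallest eigenvalue, at the price of a bias that decays polynomially or depends on the position of $\xs$ in the spectrum. \citet{Yar25} uses several momentum vectors to improve exponents under power laws. \citet{JP26} obtain a burn-in of $\Ot(\kt)$ by working in a norm in which the problem has condition number one. That norm is not available to our algorithms.

\paragraph{Memory and Deflation:}
The closest streaming result is that of \citet{WF26}, who spend extra vectors on a preconditioner for the \emph{largest} eigenvalues. Correcting an iteration on a small subspace of slow directions is an old idea \citep{OLeary80,SK93}. \citet{SBA17} combine the iterates of a single stochastic run. Our use of random starting points is the randomized range finder of \citet{HMT11}.

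\paragraph{Heavy Tails and High Confidence:}
Offline estimators with sub-Gaussian risk are given by \citet{LM20} and \citet{CHKRT20}. In a stream, \citet{Das24} prove nearly sub-Gaussian bounds on the Euclidean error of clipped SGD, without acceleration. The accelerated method of \citet{GDG20} assumes uniformly bounded gradient variance, which least squares does not have. The boosting schemes of \citet{HS16} and \citet{DDXZ21} multiply the sample size by $\log(1/\delta)$.

\paragraph{Borrowed Techniques:}
Determinants are affine in rank-one updates, a fact central to \citet{MSS15}. \citet{DLM20} use Poisson sample sizes to make determinant and expectation commute for sums of rank-one matrices. Lemma~\ref{lem:det} is a one-sided analogue for iterative algorithms. We also use the wild bootstrap \citep{Wu86}, the method of mixtures \citep{PLS09}, the small-ball method \citep{KM15}, and iterated leverage estimates in the spirit of \citet{Cohen15}.

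\section{Main Results}
We write $\|x\|_M^2=x\T Mx$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Assumptions and Definitions}\label{sec:defs}
The assumptions are those of \citet{Jain18}.
\begin{itemize}
\item[$(\mathcal A1)$] The input $a$ has finite second and fourth moments.
\item[$(\mathcal A2)$] $H$ is positive definite. Its eigenvalues are $\mu=\mu_1\le\dots\le\mu_d$.
\end{itemize}
Let $\epsilon=b-a\T\xs$, so that $\E[\epsilon a]=0$. We do not assume $\E[\epsilon\mid a]=0$.

\medskip\noindent\textbf{Noise level and condition numbers}: Let $\sigma^2$, $R^2$ and $\kt$ be the least numbers for which
\[
\Sigma:=\E[\epsilon^2aa\T]\preceq\sigma^2H,\qquad
\E[\|a\|^2aa\T]\preceq R^2H,\qquad
\E[\|a\|_{H^{-1}}^2aa\T]\preceq\kt H .
\]
We assume $\sigma^2<\infty$ and set $\kappa=R^2/\mu$.

\medskip\noindent\textbf{Trimmed condition number}: For $0\le k<d$, define
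\[
\kappa_k=\max\{R^2/\mu_{k+1},\ \kt\},\qquad \nu=R^2/\kappa_k,\qquad K=\sqrt{\kappa_k\kt},\qquad \ell=\log(3\kappa).
\]
Then $d\le\kt\le\kappa_k\le\kappa_0=\kappa$. The proofs remain valid when $R^2$ is any upper bound, $\mu$ is any positive lower bound, and $\nu\in[\mu,R^2/\kt]$ is any number with at most $k$ eigenvalues below it. In that case $\kappa_k$ means $R^2/\nu$. The algorithms need neither $\sigma^2$ nor $\Delta_0$.

\subsection{Algorithms and Main Theorems}
A \emph{pass of length $T$} reads batches $\cB_1,\dots,\cB_{2T}$ of fresh samples. The batch sizes are independent Poisson variables with mean one. Put $X_t=\sum_{\cB_t}aa\T$ and $\gamma=1/(8K)$. The \emph{run} with start $x$ and forcing $(f_t)$ sets $x_1=v_1=x$ and iterates
\begin{equation}\label{eq:run}
\begin{gathered}
y_t=\frac{x_t+\gamma v_t}{1+\gamma},\qquad z_t=\frac{\gamma x_t+v_t}{1+\gamma},\qquad g_t=X_ty_t-f_t,\\
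x_{t+1}=y_t-\frac{g_t}{8R^2},\qquad v_{t+1}=z_t-\frac{\gamma g_t}{\nu}.
\end{gathered}
\end{equation}
Its output is $\bar y=\frac1T\sum_{t=T+1}^{2T}y_t$. The \emph{main run} has $f_t=\sum_{\cB_t}b\,a$, and is ASGD on the data. The outputs of all other runs are called \emph{probes}.

All runs of a pass share their batches and are computed side by side. If a pass would read more than $4T$ samples, the algorithm stops and returns $x_0$.

\begin{algorithm}[t]
\caption{Coupled ASGD}\label{alg:exp}
\begin{algorithmic}[1]
\STATE In a pass of length $T=\lfloor n/8\rfloor$, compute the main run $\bar y$ from $x_0$, and $4k+3$ probes with independent $N(0,I)$ starts and zero forcing.
\STATE Let $U$ be the span of $\bar y-x_0$ and the probes.
\STATE Read $m=\lfloor n/2\rfloor$ fresh samples. If their empirical second moment is at least $\mu/2$ on $U$, return the least squares fit over $x_0+U$. Otherwise return $x_0$.
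\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exp}
Assume $(\mathcal A1)$ and $(\mathcal A2)$, and let $0\le k<d$. If $n\ge C\sqrt{\kappa_k\kt}\,\log(3\kappa)$, then Algorithm~\ref{alg:exp} reads at most $n$ samples and returns $\hat x$ with
\[
\E P(\hat x)-P(\xs)\le
\underbrace{\exp\Big(-\frac{n}{C\sqrt{\kappa_k\kt}}\Big)\Delta_0}_{\text{bias}}
+\underbrace{C\,\frac{\sigma^2d}{n}}_{\text{variance}} .
\]
It uses $O((k+1)d)$ memory and $O((k+1)nd)$ arithmetic operations.
\end{theorem}

For high confidence we use three further kinds of probes, and we proceed in rounds. Given $\delta\in(0,1/2]$, set
\[
N=\Big(\sqrt{\kappa_k\kt}+\kt\big(k+\log(n/\delta)\big)\Big)\log(3\kappa),\qquad
j=4k+\lceil20\log(n/\delta)\rceil,\qquad r=\lceil C_0j\rceil,
\]
\[
q=\Big\lfloor\frac{n}{24C_1N}\Big\rfloor,\qquad
T_i=\Big\lceil C_1N+\frac{2^{i-q}n}{24}\Big\rceil,\qquad
\delta_i=\frac{\delta}{4(q-i+1)^2}.
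\]
The universal constant $C_0$ is chosen large, and then $C_1$ is chosen large. In Algorithm~\ref{alg:hp}, every occurrence of $\xi$ is a fresh $N(0,1)$ variable.

\begin{algorithm}[t]
\caption{Coupled ASGD with high confidence}\label{alg:hp}
\begin{algorithmic}[1]
\STATE $x\leftarrow x_0$, $B\leftarrow I/R^2$.
\FOR{$i=1,\dots,q$}
\STATE Form $h_1,\dots,h_r$. Each is $\lceil\kt\rceil^{-1/2}\sum\xi a$, summed over its own $\lceil\kt\rceil$ fresh samples.\label{line:h}
\STATE In a pass of length $T_i$, compute the main run $\bar y$ from $x$, and $r$ probes of each of four types:\\
\quad (1) start $N(0,I)$, forcing $0$;\\
\quad (2) start $0$, forcing $f_t=\sum_{\cB_t}\xi\,(b-a\T x)\,a$;\\
\quad (3) start $0$, forcing $f_t=\sum_{\cB_t}\xi\,(1+a\T Ba)^{1/2}\,a$;\\
\quad (4) start $0$, forcing $f_t=\xi\,h_s$ for the $s$-th probe.
\STATE Let $Z$ be an orthonormal basis of the span $U$ of $\bar y-x$ and the probes. Set $W\leftarrow R^2I$.
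\STATE Repeat $\lceil\ell\rceil$ times: let $\widehat M$ be the mean of $Z\T aa\T Z\,\mathbf 1\{\|Z\T a\|_{W^{-1}}^2\le50\kt\}$ over $\lceil C_0\kt j\rceil$ fresh samples, and set $W\leftarrow(50\widehat M+W)/49$.\label{line:W}
\STATE From $T_i$ fresh samples, compute an estimate $\hat g$ of $\E[W^{-1/2}Z\T a\,(a\T x-b)]$, using the robust mean estimator of Fact~\ref{fact:mean} with failure probability $\delta_i$.
\STATE $x\leftarrow x-ZW^{-1/2}\hat g$, and $B\leftarrow ZW^{-1}Z\T$ (stored in factored form).
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hp}
Assume $(\mathcal A1)$ and $(\mathcal A2)$, and let $0\le k<d$ and $\delta\in(0,1/2]$. If $n\ge CN\log(3\kappa)$, then Algorithm~\ref{alg:hp} reads at most $n$ samples, and with probability at least $1-\delta$ its output satisfies
\[
P(\hat x)-P(\xs)\le
\underbrace{\exp\Big(-\frac{n}{CN}\Big)\Delta_0}_{\text{bias}}
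+\underbrace{C\,\frac{\sigma^2\big(d+\log(1/\delta)\big)}{n}}_{\text{variance}} .
\]
It uses $O(jd)$ memory and $O(jnd)$ operations, apart from one call per round to the mean estimator. Each such call takes time and space polynomial in $j$ alone.
\end{theorem}

Under a kurtosis bound, the largest eigenvalues can be trimmed as well.

\begin{corollary}\label{cor:top}
Suppose in addition that $\E(a\T u)^4\le\psi\|u\|_H^4$ for all $u$, and let $\tr_k=\mu_1+\dots+\mu_{d-k}$. After a change of variables learned from $O(\kt j)$ samples, Theorem~\ref{thm:hp} holds with $\max\{\psi\tr_k/\mu_{k+1},\ \kt\}$ in place of $\kappa_k$.
\end{corollary}

At $k=0$, Theorem~\ref{thm:exp} is \eqref{eq:jain} up to constants. To see the gain for $k>0$, take Gaussian inputs, for which $\kt=d+2$ and $R^2=\tr H+2\mu_d$.
\begin{itemize}
\item[(i)] Suppose $O(1)$ eigenvalues equal $d^{-2p}$, for a fixed $p>0$, and the rest equal one. The burn-in falls from $\Ot(d^{1+p})$ to $\Ot(d)$, with $O(d)$ memory.
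\item[(ii)] No spectral gap is needed. If $\mu_i=(i/d)^{2p}$, the burn-in falls from $\Ot(d^{1+p})$ to $\Ot(d^{1+p}/k^p)$. For $p>1$, the operation count of the burn-in falls too.
\end{itemize}

\subsection{Discussion and Open Problems}
The variance term of Theorem~\ref{thm:hp} cannot be improved beyond constants, even for Gaussian noise \citep{EME24}.

The term $\kt\log(1/\delta)$ in the burn-in is also necessary. Let $d=1$ and $\kt\ge2$. Let $a=1$ with probability $1/\kt$ and $a=0$ otherwise, and take $b=a\xs$ with $\xs=\pm1$ and $x_0=0$. With probability at least $e^{-2n/\kt}$, all the samples vanish. On this event, for one of the two signs, any estimator has excess risk at least $\Delta_0$ with probability at least $1/2$. Any progress at confidence $1-\delta$ therefore requires $n\ge\frac12\kt\log(1/(2\delta))$.

The improvements have costs. Our algorithms read each sample and use it in several runs, whereas \citet{Jain18} need only one gradient per sample. Time per sample grows with the number of stored vectors. Our constants are large and unoptimized, and Theorem~\ref{thm:hp} has logarithmic factors in its exponent that \eqref{eq:jain} does not have. We do not prove that $\sqrt{\kappa_k\kt}$ is optimal for $O(k)$ vectors. We also leave open whether the term $\kt k$ in $N$ can be removed, and whether $\kt\log(1/\delta)$ can be lowered to $\psi\log(1/\delta)$ under a kurtosis bound.

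\section{Proof Outline}\label{sec:outline}
Rescale $a$ so that $\nu=1$. Then $R^2=\kappa_k$ and $\mu\ge1/\kappa$. A run is linear in its start and its forcing, so we may write
\[
H^{1/2}\bar y=Ax+\sum_{t=1}^{2T}\Phi_tf_t .
\]
The random matrix $A$ depends on the batches, and $\Phi_t$ depends only on the batches after $\cB_t$.

\medskip\noindent\underline{\textbf{Bias-variance decomposition}}: The run with start $\xs$ and forcing $X_t\xs$ stays at $\xs$. Hence the main run from $x$ satisfies
\begin{equation}\label{eq:decomp}
H^{1/2}(\bar y-\xs)=A\theta+w,\qquad \theta=x-\xs,\qquad w=\sum_t\Phi_t\sum_{\cB_t}\epsilon a .
\end{equation}
Let $Q$ be the orthogonal projector onto $H^{1/2}U$, and let $Q^\perp=I-Q$. The point $x_U$ of least risk in $x+U$ satisfies
\begin{equation}\label{eq:best}
H^{1/2}(x_U-\xs)=Q^\perp(A\theta+w).
\end{equation}
Thus $A\theta$ and $w$ may be large, as long as they are large only in directions that the probes find.

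The following lemma limits the number of such directions. Consider a Poisson process $\cN$ of rate one on $[0,t_*]$ with independent marks from $\cD$. The batch $\cB_t$ consists of the marks in $(t-1,t]$. Let $G$ be a measurable map from finite configurations of marked points to positive semidefinite matrices. For a configuration $\omega$ in $[0,t]$, put $G_t(\omega)=\E\,G(\omega\cup\cN_{(t,t_*]})$, and assume that this is always finite.

\begin{lemma}[Determinant inequality]\label{lem:det}
Suppose that inserting a point into a configuration leaves $u\T Gu$ unchanged for all $u\perp v$, where the vector $v$ depends only on the inserted point and the points before it. Then
\[
\E\det G(\cN)\le\det\E G(\cN).
\]
The same holds with ``after'' in place of ``before''.
\end{lemma}

Applied forward in time, Lemma~\ref{lem:det} shows that $A$ is exponentially close to a matrix of low rank. Let $s_j(A)$ be the $j$-th largest singular value of $A$, with $s_j(A)=0$ for $j>d$.

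\begin{lemma}[Bias contraction]\label{lem:bias}
Let $\beta=16\kappa^2e^{-T/(16K)}$. For every integer $j\ge\max\{4k,1\}$, we have $\E\,s_j(A)^{2j}\le\beta^j$.
\end{lemma}

The variance estimate must hold even though some directions barely contract. Put
\[
\cT(M)=\sum_t\E\tr(\Phi_tM\Phi_t\T),\qquad M_z=\E[(a\T z)^2aa\T].
\]

\begin{lemma}[Mean-square variance]\label{lem:var}
For every $T$ and $z$, we have $\cT(H)\le144\,d/T$ and $\cT(M_z)\le108\,\kt\|z\|_H^2/T$.
\end{lemma}

Lemmas~\ref{lem:bias} and~\ref{lem:var} lead to Theorem~\ref{thm:exp}. For Theorem~\ref{thm:hp}, observe that $w$ is a martingale in reverse time. Its deviations are controlled by
\begin{equation}\label{eq:V}
V=\sum_t\Phi_t\Big(\sum_{\cB_t}\epsilon^2aa\T+\Sigma\Big)\Phi_t\T .
\end{equation}
Lemma~\ref{lem:det}, applied backward in time, shows that $V$ has few large eigenvalues. We then need probes whose covariances dominate $V$.

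Probes of type (4) cover the part of $V$ that involves $\Sigma$. Probes of type (2) would cover the rest if the observed residual $b-a\T x$ were equal to $\epsilon$. But a large $\epsilon$ can be masked by a large $a\T\theta$. The matrix $B$ flags the samples on which masking is possible, and probes of type (3) cover those samples.

Formally, call $(x,B)$ \emph{$\rho$-good} if $\theta=x-\xs$ satisfies
\[
\|\theta\|_H\le\rho,\qquad \tr(HB)\le4r+1,\qquad
\Pr_a\big\{(a\T\theta)^2>\rho^2(1+a\T Ba)\big\}\le e^{-j/2}.
\]

\begin{lemma}[One round]\label{lem:round}
In the setting of Theorem~\ref{thm:hp}, suppose that round $i$ starts from a $\rho$-good pair. With probability at least $1-\delta_i-20ne^{-j/2}$, it ends with a $\rho_+$-good pair, where
\[
\rho_+^2=\frac{\rho^2}{4}+C\,\frac{\sigma^2\big(d+\log(1/\delta_i)\big)}{T_i}.
\]
\end{lemma}

\section{Conclusion}
A few small eigenvalues and a rare sampling failure harm ASGD in the same way: each spoils a subspace of low dimension. Coupled runs find that subspace without a second pass over the data. As a result, the accelerated rate depends on a trimmed condition number, and sub-Gaussian confidence has an additive cost in samples. The argument uses both the linearity of the updates and the rank-one form of the sample Hessians. Generalized linear models retain the second property, and they are a natural next case.

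\appendix
\section{Appendix setup}
\subsection{Organization}
Appendix~\ref{app:useful} proves Lemma~\ref{lem:det} and two auxiliary lemmas. Appendix~\ref{app:bias} treats the bias, and Appendix~\ref{app:var} treats the variance. Appendix~\ref{app:exp} proves Theorem~\ref{thm:exp}. Appendix~\ref{app:hp} proves Lemma~\ref{lem:round}, Theorem~\ref{thm:hp} and Corollary~\ref{cor:top}.

\subsection{Notations and standard facts}
We keep the normalization $\nu=1$. We analyze each pass without its cap of $4T$ samples, and count reaching the cap as a failure. This has probability at most $e^{-cT}$. Define
\[
\eta=1/(8\kappa_k),\qquad J=\max\{H,I\}^{-1},\qquad \Gamma=\eta^2I+\gamma^2J,\qquad \cV(x,v)=\|x\|^2+\|v\|_J^2,
\]
where the maximum is applied to the eigenvalues. Jensen's inequality gives $H^2\preceq\E(aa\T)^2\preceq R^2H$, so $H\preceq R^2I$. Since $J\preceq H^{-1}$ and $\eta^2\kappa_k=\gamma^2\kt=\eta/8$,
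\begin{equation}\label{eq:Gamma}
\E[(a\T\Gamma a)aa\T]\preceq\tfrac\eta4H,\qquad H\Gamma H\preceq\tfrac\eta4H .
\end{equation}
A Poisson batch satisfies $\E X_t=H$ and, for symmetric $M$,
\begin{equation}\label{eq:poisson}
\E[(X_t-H)M(X_t-H)]=\E[(a\T Ma)aa\T].
\end{equation}
The definition of $\kt$ gives, for all $z$ and all $\varepsilon>0$,
\begin{equation}\label{eq:moments}
M_z\preceq\kt\|z\|_H^2H,\qquad \tr(H^{-1}M_z)\le\kt\|z\|_H^2,\qquad
\E\big[aa\T\mathbf 1\{\|a\|_{H^{-1}}^2>\kt/\varepsilon\}\big]\preceq\varepsilon H .
\end{equation}

\begin{fact}[Matrix Bernstein inequality; \citealp{Tropp12}]\label{fact:bern}
Let $Y_1,\dots,Y_m$ be i.i.d.\ matrices of order at most $d$, with $0\preceq Y_i\preceq\lambda I$ and $\E Y_i\preceq I$. For $\varepsilon\in(0,1)$, we have $\|\frac1m\sum_iY_i-\E Y_1\|\le\varepsilon$ except with probability $2d\exp(-c\varepsilon^2m/\lambda)$.
\end{fact}

\begin{fact}[Sub-Gaussian mean estimation; \citealp{DL22}, following \citealp{Hopkins20}]\label{fact:mean}
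Let $\delta\le1/2$, and take $m\ge C\log(1/\delta)$ i.i.d.\ vectors with mean $g$ and unknown covariance $\Lambda$. There is a polynomial-time estimator $\hat g$, computed from the means of $O(\log(1/\delta))$ blocks, such that with probability at least $1-\delta$,
\[
\|\hat g-g\|^2\le C\big(\tr\Lambda+\|\Lambda\|\log(1/\delta)\big)/m .
\]
\end{fact}

\section{Useful lemmas}\label{app:useful}
\begin{proof}[Proof of Lemma~\ref{lem:det}]
The second claim follows from the first by reflecting time. By adding $\varepsilon I$ and letting $\varepsilon\to0$, we may assume $G\succeq\varepsilon I$.

Fix $\omega$, and write $\omega^s$ for $\omega$ with a randomly marked point added at a later time $s$. Conditioning on the first arrival after $t$ gives
\[
G_t(\omega)=e^{t-t_*}G(\omega)+\int_t^{t_*}e^{t-s}\,\E G_s(\omega^s)\,ds .
\]
So $t\mapsto G_t(\omega)$ is absolutely continuous. Its derivative is $-\E\Delta$ almost everywhere, where $\Delta=G_t(\omega^t)-G_t(\omega)$.

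The vector $v$ in the hypothesis does not depend on the later points. Hence the quadratic form of $\Delta$ vanishes on $v^\perp$, and so $\Delta=vp\T+pv\T$ for some vector $p$. For any $M\succ0$, the Cauchy--Schwarz inequality gives
\[
\frac{\det(M+\Delta)}{\det M}=(1+v\T M^{-1}p)^2-\|v\|_{M^{-1}}^2\|p\|_{M^{-1}}^2\le1+\tr(M^{-1}\Delta).
\]
With $F_t=\det G_t$, it follows that
\[
\frac{d}{dt}F_t(\omega)=-F_t(\omega)\,\E\tr\big(G_t(\omega)^{-1}\Delta\big)\le F_t(\omega)-\E F_t(\omega^t).
\]
Integrating this inequality yields
\[
F_t(\omega)\ge e^{t-t_*}\det G(\omega)+\int_t^{t_*}e^{t-s}\,\E F_s(\omega^s)\,ds .
\]
Apply it $m$ times, starting from $t=0$ and $\omega=\emptyset$, and drop the nonnegative remainder. The result is $\det\E G(\cN)\ge\E[\det G(\cN)\mathbf 1\{|\cN|<m\}]$. Now let $m\to\infty$.
\end{proof}

In our applications, each entry of $G$ is a finite sum of products of integrable factors from distinct batches. The finiteness assumption of Lemma~\ref{lem:det} therefore holds.

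\begin{lemma}[Probes find the large directions]\label{lem:range}
Let $p_1,\dots,p_r$ be i.i.d., with $\E pp\T=\Lambda$ and $\E(u\T p)^4\le18\|u\|_\Lambda^4$ for all $u$. Let $D\succ0$ satisfy $\tr(\Lambda(\Lambda+D)^{-1})\le4j$. If $r\ge C_0j$, then with probability at least $1-e^{-j}$, every $u$ orthogonal to all the $p_i$ satisfies $\|u\|_\Lambda\le\|u\|_D$.
\end{lemma}
\begin{proof}
Let $\mathcal S=\{u:\|u\|_\Lambda=1\ge\|u\|_D\}$ and $\chi(s)=\min\{|s|,1\}$. For $u\in\mathcal S$, the Paley--Zygmund inequality gives $\Pr\{|u\T p|\ge1/2\}\ge1/32$, so $\E\chi(u\T p)\ge1/64$.

On $\mathcal S$ we have $\|u\|_{\Lambda+D}^2\le2$. Symmetrization and contraction, with random signs $\varepsilon_i$, give
\[
\E\sup_{u\in\mathcal S}\Big(\E\chi(u\T p)-\frac1r\sum_i\chi(u\T p_i)\Big)
\le\frac{2\sqrt2}{r}\,\E\Big\|\sum_i\varepsilon_ip_i\Big\|_{(\Lambda+D)^{-1}}\le\sqrt{32j/r}.
\]
By McDiarmid's inequality, the supremum is at most $7\sqrt{j/r}<1/64$ with probability at least $1-e^{-j}$. In that case no element of $\mathcal S$ is orthogonal to all the $p_i$. A vector violating the conclusion could be rescaled to lie in $\mathcal S$.
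\end{proof}

Let $\cV^{\rm slow}$ be the part of $\cV$ that belongs to eigenvalues of $H$ below $1$. It is a quadratic form of rank at most $2k$, and $0\le\cV^{\rm slow}\le\cV$. Write $\cV_t=\cV(x_t,v_t)$, and let $\E_t$ denote expectation given everything before step $t$.

\begin{lemma}[One step]\label{lem:step}
If $\E_tf_t=0$, then
\[
\E_t\cV_{t+1}\le(1-\gamma)\cV_t+\gamma\cV_t^{\rm slow}-\eta\|y_t\|_H^2+2\,\E_t\|f_t\|_\Gamma^2 .
\]
This also holds when $X_t$ is replaced by $H$.
\end{lemma}
\begin{proof}
Drop the index $t$ and expand the squares:
\[
\E_t\cV_{t+1}=\big[\|y\|^2+\|z\|_J^2-2\gamma z\T JHy\big]-2\eta\|y\|_H^2+\E_t\|g\|_\Gamma^2 .
\]
By \eqref{eq:Gamma} and \eqref{eq:poisson}, $\E_t\|g\|_\Gamma^2\le\eta\|y\|_H^2+2\E_t\|f\|_\Gamma^2$. We bound the bracket along each eigenvector of $H$, with eigenvalue $\lambda$.

Suppose $\lambda\ge1$. The identities $z=(1-\gamma)v+\gamma y$ and $\gamma z=y-(1-\gamma)x$ give
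\[
z^2/\lambda\le(1-\gamma)v^2/\lambda+\gamma y^2,\qquad -2\gamma zy\le(1-\gamma)x^2-(1+\gamma)y^2 .
\]
So the bracket is at most $(1-\gamma)(x^2+v^2/\lambda)$.

Suppose $\lambda<1$. The bracket is $y^2+z^2-2\gamma\lambda zy$, which is affine in $\lambda$. It is at most $x^2+v^2$ at $\lambda=1$ by the first case, and at $\lambda=0$ by convexity of the square. The same bound holds in between.
\end{proof}

\section{Lemmas and proofs for bias contraction}\label{app:bias}
\begin{proof}[Proof of Lemma~\ref{lem:bias}]
We may assume $j\le d$. Fix a set $\mathcal I$ of $j$ coordinates. For $u\in\R^{\mathcal I}$, consider the run with start $u$ and zero forcing. Define the $j\times j$ matrix $Y_t$ by $u\T Y_tu=\cV_t$, and define $Y_t^{\rm slow}$ in the same way. Then $Y_1\preceq2I$.

Inserting a sample $a$ into $\cB_t$ leaves the whole run unchanged if $a\T y_t=0$. This is one linear condition on $u$, and it is determined by $a$ and the earlier batches. So Lemma~\ref{lem:det} applies. Together with Lemma~\ref{lem:step}, it gives
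\[
\E_t\det Y_{t+1}\le\det\big((1-\gamma)Y_t+\gamma Y_t^{\rm slow}\big)\le(1-\gamma)^{j-2k}\det Y_t\le e^{-\gamma j/2}\det Y_t .
\]
The middle inequality holds because $0\preceq Y_t^{\rm slow}\preceq Y_t$ and $Y_t^{\rm slow}$ has rank at most $2k$.

Next, sum Lemma~\ref{lem:step} over the second half of the pass:
\[
\E_{T+1}\|Au\|^2\le\frac1T\sum_{t=T+1}^{2T}\E_{T+1}\|y_t\|_H^2\le\frac{\cV_{T+1}}{\eta T}\le8\kappa\,\cV_{T+1}.
\]
Let $A_{\mathcal I}$ consist of the columns of $A$ indexed by $\mathcal I$. Applying Lemma~\ref{lem:det} to the second half gives
\[
\E\det(A_{\mathcal I}\T A_{\mathcal I})\le(8\kappa)^j\,\E\det Y_{T+1}\le\big(16\kappa e^{-\gamma T/2}\big)^j .
\]
The sum of these determinants over all $\mathcal I$ is the $j$-th elementary symmetric polynomial of the squared singular values of $A$. It is therefore at least $s_j(A)^{2j}$. There are at most $d^j\le\kappa^j$ sets $\mathcal I$, which completes the proof.
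\end{proof}

\section{Lemmas and proofs for bounding variance error}\label{app:var}
\subsection{The variance in mean square}
\begin{proof}[Proof of Lemma~\ref{lem:var}]
We first study the mean dynamics, in which $X_t$ is replaced by $H$. From a zero start they give $y_t=\sum_{s<t}\pi_{t-s}(H)f_s$, for certain scalar polynomials $\pi_s$.

A single impulse $f$ creates the potential $\|f\|_\Gamma^2$. Summing Lemma~\ref{lem:step} over the subsequent steps gives
\begin{equation}\label{eq:impulse}
\sum_{s\ge1}\pi_s(H)^2H\preceq\Gamma/\eta .
\end{equation}

Now apply the constant forcing $1$ along an eigenvector with eigenvalue $\lambda$. The fixed point is $x=v=1/\lambda$. The potential centered at this point starts at no more than $2/\lambda^2$, and it never increases. Also $x_{t+1}-1/\lambda=(1-\eta\lambda)(y_t-1/\lambda)$ with $\eta\lambda\le1/8$. Hence $|y_t-1/\lambda|\le2/\lambda$. Every partial sum of the $\pi_s(\lambda)$ is thus at most $3/\lambda$ in absolute value, and every sum over an interval is at most $6/\lambda$.

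Return to the random dynamics. Take start $0$ and i.i.d.\ forcing $N(0,M)$, independent of the batches. Then $\E\|\bar y\|_H^2=\cT(M)$. This run follows the mean dynamics with forcing $\zeta_t=f_t-(X_t-H)y_t$. The $\zeta_t$ are martingale differences, so
\begin{equation}\label{eq:duhamel}
\cT(M)\le\frac{36}{T^2}\sum_{t=1}^{2T}\E\|\zeta_t\|_{H^{-1}}^2,\qquad \E\zeta_t\zeta_t\T=M+\E M_{y_t}.
\end{equation}

For $M=H$, we show by induction that $\E\zeta_t\zeta_t\T\preceq2H$. If this holds before time $t$, then \eqref{eq:impulse} gives $\E y_ty_t\T\preceq2\Gamma/\eta$. By \eqref{eq:Gamma}, $\E M_{y_t}\preceq H/2$, which closes the induction. The first claim now follows from \eqref{eq:duhamel}.

For $M=M_z$, \eqref{eq:Gamma} gives $\E\|f_t\|_\Gamma^2\le\frac\eta4\|z\|_H^2$. Summing Lemma~\ref{lem:step} gives $\sum_t\E\|y_t\|_H^2\le T\|z\|_H^2$. By \eqref{eq:moments}, the sum in \eqref{eq:duhamel} is at most $3T\kt\|z\|_H^2$.
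\end{proof}

\subsection{The variance outside the span of the probes}
Fix a round of Algorithm~\ref{alg:hp} that starts from a $\rho$-good pair, and write $T=T_i$. Let $\mathcal E$ be the event that $(a\T\theta)^2\le\rho^2(1+a\T Ba)$ for every sample of the pass. Then $\Pr(\mathcal E^c)\le2Te^{-j/2}$.

The next lemma involves a test vector $\bar a$, which will later stand for a future sample. Put $E_{\bar a}=(I+\bar a\bar a\T)^{-1}$, and note that
\begin{equation}\label{eq:E}
\|u\|_{E_{\bar a}}^2=\min_{s\in\R}\big\{\|u-s\bar a\|^2+s^2\big\}.
\end{equation}

\begin{lemma}\label{lem:noise}
Fix $\bar a$ with $\|\bar a\|^2\le e^j$. On $\mathcal E$, outside an event of probability at most $5e^{-j}$,
\[
(u\T w)^2\le C\,\frac{\sigma^2d+\kt r\rho^2}{T}\,\|u\|_{E_{\bar a}}^2\qquad\text{for all }u\perp H^{1/2}U .
\]
\end{lemma}
\begin{proof}
\emph{The probes dominate $V$.} Condition on the batches, and multiply the probes by $H^{1/2}$. The probes of each type are then i.i.d.\ and centered. Those of types (2), (3) and (4) have covariances
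\begin{gather*}
\Lambda_2=\sum_t\sum_{\cB_t}(b-a\T x)^2\,\Phi_taa\T\Phi_t\T,\qquad
\Lambda_3=\sum_t\sum_{\cB_t}(1+a\T Ba)\,\Phi_taa\T\Phi_t\T,\\
\Lambda_4=\sum_t\Phi_tH\Phi_t\T .
\end{gather*}
Types (2) and (3) are Gaussian. For type (4), each $h_s$ has covariance $H$. By \eqref{eq:moments}, $\E(a\T u)^4\le\kt\|u\|_H^4$, and so
\begin{equation}\label{eq:h}
\E(u\T h_s)^4\le6\|u\|_H^4 .
\end{equation}
By Minkowski's inequality, a probe of type (4) has fourth moment $3\,\E\big(\sum_t(u\T\Phi_th_s)^2\big)^2\le18\|u\|_{\Lambda_4}^4$ in direction $u$. All three types thus meet the moment condition of Lemma~\ref{lem:range}.

Since $\epsilon=(b-a\T x)+a\T\theta$, on $\mathcal E$ the matrix \eqref{eq:V} satisfies
\begin{equation}\label{eq:dom}
V\preceq2\Lambda_2+2\rho^2\Lambda_3+\sigma^2\Lambda_4 .
\end{equation}

\emph{Few directions are large.} Let $S=V+\Lambda_2+\rho^2\Lambda_3+\sigma^2\Lambda_4$, and write $B=\sum_lu_lu_l\T$. Because $\Phi_t$ is independent of $\cB_t$,
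\begin{gather*}
\E\tr V\le2\sigma^2\cT(H),\qquad \E\tr\Lambda_2\le2\sigma^2\cT(H)+2\cT(M_\theta),\\
\E\tr\Lambda_3=\cT(H)+\sum_l\cT(M_{u_l}),\qquad \E\tr\Lambda_4=\cT(H).
\end{gather*}
We have $\sum_l\|u_l\|_H^2=\tr(HB)\le4r+1$ and $d\le\kt$. So Lemma~\ref{lem:var} gives
\[
\E\tr S\le\tau:=C(\sigma^2d+\kt r\rho^2)/T .
\]
If $\tau=0$ then $w=0$. Otherwise, set $D=(\tau/j)E_{\bar a}$.

Inserting a sample $a$ into $\cB_t$ has the same effect on a run as adding $-(a\T y_t)a$ to $f_t$. It therefore moves $H^{1/2}\bar y$ by a multiple of $\Phi_ta$, in every run. If $u\perp\Phi_ta$, then no $u\T\Phi_s$ changes, and the terms of $u\T Su$ contributed by the new sample vanish. The vector $\Phi_ta$ depends only on the new point and later points. Hence the backward form of Lemma~\ref{lem:det} applies to $I+D^{-1/2}SD^{-1/2}$. With $\bar S=(j/\tau)\E S$, which has trace at most $j$, it gives
\[
\E\det(I+D^{-1}S)\le\det\big(I+(I+\bar a\bar a\T)\bar S\big)\le\det(I+\bar S)\,(1+\bar a\T\bar S\bar a)\le e^j(1+je^j)\le e^{3j}.
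\]
By Markov's inequality, except with probability $e^{-j}$,
\begin{equation}\label{eq:logdet}
\log\det(I+D^{-1}S)\le4j .
\end{equation}

This event depends only on the batches. Since $s/(1+s)\le\log(1+s)$, it implies $\tr(\Lambda(\Lambda+D)^{-1})\le4j$ whenever $0\preceq\Lambda\preceq S$. Apply Lemma~\ref{lem:range} to the three types of probes, scaled by $1$, $\rho$ and $\sigma$ respectively. By \eqref{eq:dom}, on $\mathcal E$ and outside a further event of probability $3e^{-j}$,
\begin{equation}\label{eq:VD}
\|u\|_V^2\le5\|u\|_D^2\qquad\text{for all }u\perp H^{1/2}U .
\end{equation}

\emph{Self-normalization.} For all real $s$, we have $e^{s-s^2/2}\le1+s+s^2/2$. Indeed, the derivative of $\log(1+s+s^2/2)-s+s^2/2$ has the sign of $s$.

Fix $u$, and condition on the batches after $\cB_t$. For one sample, $s=\epsilon\,u\T\Phi_ta$ has mean zero. The Poisson product formula gives
\[
\E\prod_{\cB_t}e^{s-s^2/2}=\exp\big(\E e^{s-s^2/2}-1\big)\le\exp\big(\tfrac12u\T\Phi_t\Sigma\Phi_t\T u\big).
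\]
Integrating out $\cB_1,\cB_2,\dots$ in this order yields $\E\exp(u\T w-\frac12\|u\|_V^2)\le1$. Averaging over $u\sim N(0,D^{-1})$ then gives
\[
\E\Big[\det(I+D^{-1}V)^{-1/2}\exp\big(\tfrac12\|w\|_{(V+D)^{-1}}^2\big)\Big]\le1 .
\]
By Markov's inequality and \eqref{eq:logdet}, $\|w\|_{(V+D)^{-1}}^2\le6j$ outside a further event of probability $e^{-j}$. Together with \eqref{eq:VD}, for all $u\perp H^{1/2}U$,
\[
(u\T w)^2\le6j\,\|u\|_{V+D}^2\le36j\,\|u\|_D^2=36\,\tau\|u\|_{E_{\bar a}}^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
\begin{proof}
\emph{The span contains a good point.} Let $\theta=x_0-\xs$ and $j=4k+1$. After multiplication by $H^{1/2}$, the probes are the columns of $A\Omega$, where $\Omega$ is a standard Gaussian matrix with $j+2$ columns. If $j\ge d$, they span the range of $A$, and $Q^\perp A=0$.

Otherwise, let $F$ consist of the top $j$ right singular vectors of $A$. Put $A_2=A(I-FF\T)$ and $u=(F\T\Omega)^\dagger F\T\theta$. Then
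\[
A\theta-A\Omega u=A_2\theta-A_2\Omega u .
\]
Given $A$, the matrix $A_2\Omega$ is centered and independent of $u$. The formula for the mean of an inverse Wishart matrix gives $\E\|u\|^2=\|F\T\theta\|^2$. Hence
\[
\E\big[\|Q^\perp A\theta\|^2\mid A\big]\le\|A_2\theta\|^2+\|A_2\|_F^2\|F\T\theta\|^2\le\|A_2\|_F^2\|\theta\|^2\le d\kappa\,s_j(A)^2\|\theta\|_H^2 .
\]
Lemma~\ref{lem:bias} and Jensen's inequality give $\E s_j(A)^2\le\beta$. The terms of $w$ are reverse martingale differences, so $\E\|w\|^2=\cT(\Sigma)\le144\sigma^2d/T$. By \eqref{eq:best}, the error $\theta_U=x_U-\xs$ satisfies
\begin{equation}\label{eq:span}
\E\|\theta_U\|_H^2\le32\kappa^4e^{-T/(16K)}\|\theta\|_H^2+288\,\sigma^2d/T .
\end{equation}

\emph{Least squares finds it.} Condition on $U$. Let $\widehat H=\frac1m\sum_ia_ia_i\T$ be the second moment of the last $m$ samples, and let $\mathcal G=\{\widehat H\succeq H/2\}$. Let $\mathcal G_i\subseteq\mathcal G$ be the same event with the $i$-th summand removed. Truncate using \eqref{eq:moments} with $\varepsilon=1/4$, and apply Fact~\ref{fact:bern} with $\varepsilon=1/8$. This gives
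\[
\Pr(\mathcal G_i^c)\le p:=2de^{-cm/\kt}.
\]
The vectors $\zeta_i=QH^{-1/2}a_i(b_i-a_i\T x_U)$ have mean zero, by the optimality of $x_U$. By \eqref{eq:moments},
\[
\E\|\zeta_i\|^2\le s:=2\sigma^2d+2\kt\|\theta_U\|_H^2 .
\]
Let $\bar\zeta$ be their average. On $\mathcal G$ the algorithm returns the least squares fit, and $\|\hat x-x_U\|_H\le2\|\bar\zeta\|$. Whenever it returns the fit, we have $\widehat H\succeq H/(2\kappa)$ on $U$, and so $\|\hat x-x_U\|_H\le2\kappa\|\bar\zeta\|$. Since $\zeta_i$ is independent of $\mathcal G_i$,
\[
\E\big[\|\bar\zeta\|^2\mathbf 1_{\mathcal G^c}\big]\le\frac1m\sum_i\E\big[\|\zeta_i\|^2\mathbf 1_{\mathcal G_i^c}\big]\le sp .
\]
By the Pythagorean theorem,
\[
\E\big[\|\hat x-\xs\|_H^2\mid U\big]\le\|\theta_U\|_H^2+4s/m+4\kappa^2sp+p\|\theta\|_H^2 .
\]
Reaching the sample cap adds at most $e^{-cT}\|\theta\|_H^2$ to the expected error.

Since $n\ge CK\ell$ and $K\ge\kt$, we have $\kappa^2p\le1/m$. Now substitute \eqref{eq:span}. The total coefficient of $\|\theta\|_H^2$ is at most $C\kappa^4e^{-cn/K}$, which is at most $e^{-n/(CK)}$ in this range of $n$. The remaining terms are at most $C\sigma^2d/n$. The risk bound follows from $P(x)-P(\xs)=\frac12\|x-\xs\|_H^2$.

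Each run takes $O(d)$ memory and $O(nd)$ operations. The final regression has dimension at most $\min\{d,4k+4\}$, and $n\ge d$. This gives the stated costs.
\end{proof}

\section{Proof of Theorem~\ref{thm:hp}}\label{app:hp}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Step 1: the bias outside the span.} Fix $\bar a$ with $\|\bar a\|^2\le e^j$. By Lemma~\ref{lem:bias}, $s_j(A)^2\le3\beta$ except with probability $e^{-j}$. Put $D_1=3d\beta E_{\bar a}$. Then $A\T D_1^{-1}A$ is the sum of two positive semidefinite matrices, one of rank at most $j$ and one of trace at most $1$. Therefore
\[
\tr\big(AA\T(AA\T+D_1)^{-1}\big)\le j+1 .
\]
After multiplication by $H^{1/2}$, the probes of type (1) are $N(0,AA\T)$ given the batches. By Lemma~\ref{lem:range}, outside a further event of probability $e^{-j}$,
\[
(u\T A\theta)^2\le\|\theta\|^2\|u\|_{D_1}^2\le3d\beta\kappa\rho^2\|u\|_{E_{\bar a}}^2\qquad\text{for all }u\perp H^{1/2}U .
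\]

\emph{Step 2: the best point of the span.} Let $p=H^{1/2}(x_U-\xs)$. Combine Step 1 with Lemma~\ref{lem:noise} and \eqref{eq:best}. On $\mathcal E$, outside an event of probability $7e^{-j}$,
\begin{equation}\label{eq:key}
(u\T p)^2\le\bar\rho^2\|u\|_{E_{\bar a}}^2\quad\text{for all }u\perp H^{1/2}U,
\qquad \bar\rho^2:=6d\beta\kappa\rho^2+C\,\frac{\sigma^2d+\kt r\rho^2}{T}.
\end{equation}
Taking $\bar a=0$ and $u=p$ gives $\|p\|\le\bar\rho$. For general $\bar a$, take $u=Q^\perp\bar a$, and take $s=1$ in \eqref{eq:E}. Since $p=Q^\perp p$, this gives
\begin{equation}\label{eq:envelope}
(\bar a\T p)^2\le\bar\rho^2\big(1+\|Q\bar a\|^2\big).
\end{equation}

Now let $\bar a=H^{-1/2}a$ for an independent sample $a$. Then $\Pr\{\|\bar a\|^2>e^j\}\le de^{-j}$. So the joint probability that $\mathcal E$ holds and \eqref{eq:envelope} fails is at most $8de^{-j}$. By Fubini's theorem and Markov's inequality, outside an event of probability $(2T+8d+7)e^{-j/2}$ we have both
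\begin{equation}\label{eq:both}
\|p\|\le\bar\rho\qquad\text{and}\qquad\Pr_a\{\text{\eqref{eq:envelope} fails}\}\le e^{-j/2}.
\end{equation}

\emph{Step 3: the matrix $W$.} Condition on $U$, and let $H_U=Z\T HZ$. Initially $H_U\preceq W\preceq\kappa H_U$. Suppose $W\succeq H_U$ before a repetition of line~\ref{line:W}. Then $\|Z\T a\|_{W^{-1}}\le\|a\|_{H^{-1}}$, so \eqref{eq:moments} gives $\frac{49}{50}H_U\preceq\E\widehat M\preceq H_U$.

By Fact~\ref{fact:bern}, $-W/50\preceq\widehat M-\E\widehat M\preceq W/50$ except with probability $2de^{-cC_0j}$. In that case the updated matrix $W'$ satisfies
\[
H_U\preceq W'\preceq(50H_U+2W)/49 .
\]
We have $2d\lceil\ell\rceil\le n\le e^j$. So, except with probability $e^{-j}$, all the repetitions succeed, and at the end
\begin{equation}\label{eq:W}
H_U\preceq W\preceq\Big(\tfrac{50}{47}+\kappa\big(\tfrac2{49}\big)^{\ell}\Big)H_U\preceq\tfrac98H_U .
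\end{equation}

\emph{Step 4: the update.} The vector $W^{-1/2}Z\T a(a\T x-b)$ has mean $g=W^{-1/2}H_UZ\T(x-x_U)$. By \eqref{eq:moments} and \eqref{eq:W}, its covariance has trace at most $2\sigma^2d+2\kt\rho^2$ and norm at most $2\sigma^2+2\kt\rho^2$.

Let $(x_+,B_+)$ be the new pair. Then
\[
Z\T(x_+-x_U)=(I-W^{-1}H_U)Z\T(x-x_U)-W^{-1/2}(\hat g-g).
\]
Since $\|x-x_U\|_H\le\rho$, \eqref{eq:W} gives $\|x_+-x_U\|_H\le\rho/8+\|\hat g-g\|$. Also $\log(1/\delta_i)\le j$. By Fact~\ref{fact:mean}, except with probability $\delta_i$,
\[
\|x_+-x_U\|_H^2\le\hat\rho^2:=\frac{\rho^2}{32}+C\,\frac{\sigma^2(d+\log(1/\delta_i))+\kt j\rho^2}{T}.
\]

\emph{Step 5: the new pair is good.} We have $\|x_+-\xs\|_H^2\le\bar\rho^2+\hat\rho^2$ and $\tr(HB_+)\le\dim U\le4r+1$. For $\bar a=H^{-1/2}a$, \eqref{eq:W} gives
\[
\|Q\bar a\|^2=\|Z\T a\|_{H_U^{-1}}^2\le2\,a\T B_+a .
\]
Since $x_+-x_U\in U$, every $a$ that satisfies \eqref{eq:envelope} also satisfies
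\[
\big(a\T(x_+-\xs)\big)^2\le2\bar\rho^2\big(1+\|Q\bar a\|^2\big)+2\hat\rho^2\|Q\bar a\|^2\le4(\bar\rho^2+\hat\rho^2)(1+a\T B_+a).
\]
By \eqref{eq:both}, the new pair is good with squared radius $4(\bar\rho^2+\hat\rho^2)$.

The coefficient of $\rho^2$ in this quantity is at most
\[
\tfrac18+C\kappa^4e^{-T/(16K)}+C\kt r/T .
\]
This is at most $\frac14$, because $T\ge C_1N$. Finally, we add up the failure probabilities, including that of the sample cap, and use $T,d\le n$. The total is at most $\delta_i+20ne^{-j/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
For large $C_1$, round $i$ reads at most $6T_i$ samples. Also $\sum_iT_i\le2C_1Nq+n/12\le n/6$. So at most $n$ samples are read.

Let $\theta=x_0-\xs$. Then $\tr(H)/R^2\le1$, and every $a$ satisfies $(a\T\theta)^2\le\kappa\|\theta\|_H^2\|a\|^2/R^2$. The initial pair is therefore $\rho_0$-good with $\rho_0^2=2\kappa\Delta_0$.

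Apply Lemma~\ref{lem:round} to each round, conditionally on the earlier rounds. The total failure probability is at most $\sum_i\delta_i+20n^2e^{-j/2}\le\delta$. When no round fails, the bound $T_i\ge2^{i-q}n/24$ gives
\begin{align*}
\|\hat x-\xs\|_H^2&\le2\kappa4^{-q}\Delta_0+\frac{C\sigma^2}{n}\sum_{i=1}^q2^{i-q}\Big(d+\log\frac{4(q-i+1)^2}{\delta}\Big)\\
&\le2\kappa4^{-q}\Delta_0+C\,\frac{\sigma^2(d+\log(1/\delta))}{n}.
\end{align*}
Since $n\ge CN\ell$, we have $\kappa4^{-q}\le e^{-n/(CN)}$. This proves the risk bound.

There are $4r+1$ runs, and $\dim U\le\min\{d,4r+1\}$. So each sample costs $O(rd)$ operations, and the memory is $O(rd)$. The matrix factorizations in round $i$ cost $O(\ell rd^2)\le O(rdT_i)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:top}]
Draw $h_1,\dots,h_r$ as in line~\ref{line:h} of Algorithm~\ref{alg:hp}. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of their span. Put $\lambda=\tr_k/j$, so that $\tr(H(H+\lambda I)^{-1})\le k+j$.

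By \eqref{eq:h} and Lemma~\ref{lem:range}, $\Pi H\Pi\preceq\lambda I$ except with probability $e^{-j}\le\delta/2$. By eigenvalue interlacing,
\[
\tr(\Pi H)\le\sum_i\min\{\mu_i,\lambda\}\le2\tr_k .
\]

Change variables to $a'=Fa$, where $F=\Pi+\kappa^{-1/2}(I-\Pi)$. This costs $O(rd)$ operations per sample, and it preserves $\kt$, $\sigma^2$ and excess risks. The Cauchy--Schwarz inequality and the kurtosis bound give
\[
\E[\|a'\|^2aa\T]\preceq\big(\psi\tr(\Pi H)+\mu\big)H\preceq3\psi\tr_kH .
\]
So $R'^2=\min\{R^2,3\psi\tr_k\}$ is a valid bound for the new inputs.

The new Hessian $FHF$ is at least $(\mu/\kappa)I$, so the new condition number is at most $\kappa^2$. Its quadratic form agrees with that of $H$ on the range of $\Pi$. It therefore has at most $k+r$ eigenvalues below $\mu_{k+1}$. Apply Theorem~\ref{thm:hp} with $k+r$ in place of $k$, with $\nu=\min\{\mu_{k+1},R'^2/\kt\}$, and with failure probability $\delta/2$.
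\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Chen et~al.(2026)]{CDF26} Q.~Chen, S.~Ding, and C.~Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.
\bibitem[Cherapanamjeri et~al.(2020)]{CHKRT20} Y.~Cherapanamjeri, S.~B. Hopkins, T.~Kathuria, P.~Raghavendra, and N.~Tripuraneni. Algorithms for heavy-tailed statistics: Regression, covariance estimation, and beyond. In \emph{STOC}, 2020.
\bibitem[Cohen et~al.(2015)]{Cohen15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem[Das et~al.(2024)]{Das24} A.~Das, D.~Nagaraj, S.~Pal, A.~Suggala, and P.~Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. In \emph{NeurIPS}, 2024.
\bibitem[Davis et~al.(2021)]{DDXZ21} D.~Davis, D.~Drusvyatskiy, L.~Xiao, and J.~Zhang. From low probability to high confidence in stochastic convex optimization. \emph{JMLR}, 2021.
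\bibitem[de~la Pe\~na et~al.(2009)]{PLS09} V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao. \emph{Self-Normalized Processes}. Springer, 2009.
\bibitem[Depersin and Lecu\'e(2022)]{DL22} J.~Depersin and G.~Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Annals of Statistics}, 2022.
\bibitem[Derezi\'nski et~al.(2020)]{DLM20} M.~Derezi\'nski, F.~Liang, and M.~W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. In \emph{NeurIPS}, 2020.
\bibitem[El~Hanchi et~al.(2024)]{EME24} A.~El~Hanchi, C.~J. Maddison, and M.~A. Erdogdu. Minimax linear regression under the quantile risk. In \emph{COLT}, 2024.
\bibitem[Gorbunov et~al.(2020)]{GDG20} E.~Gorbunov, M.~Danilova, and A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. In \emph{NeurIPS}, 2020.
\bibitem[Halko et~al.(2011)]{HMT11} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
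\bibitem[Hopkins(2020)]{Hopkins20} S.~B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. \emph{Annals of Statistics}, 2020.
\bibitem[Hsu and Sabato(2016)]{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem[Jain et~al.(2018)]{Jain18} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford. Accelerating stochastic gradient descent for least squares regression. In \emph{COLT}, 2018. arXiv:1704.08227.
\bibitem[Jiang and Pananjady(2026)]{JP26} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
\bibitem[Koltchinskii and Mendelson(2015)]{KM15} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{IMRN}, 2015.
\bibitem[Li et~al.(2024)]{Li24} X.~Li, Y.~Deng, J.~Wu, D.~Zhou, and Q.~Gu. Risk bounds of accelerated SGD for overparameterized linear regression. In \emph{ICLR}, 2024.
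\bibitem[Lugosi and Mendelson(2020)]{LM20} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{Journal of the European Mathematical Society}, 2020.
\bibitem[Marcus et~al.(2015)]{MSS15} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Annals of Mathematics}, 2015.
\bibitem[O'Leary(1980)]{OLeary80} D.~P. O'Leary. The block conjugate gradient algorithm and related methods. \emph{Linear Algebra and its Applications}, 1980.
\bibitem[Scieur et~al.(2017)]{SBA17} D.~Scieur, F.~Bach, and A.~d'Aspremont. Nonlinear acceleration of stochastic algorithms. In \emph{NIPS}, 2017.
\bibitem[Shroff and Keller(1993)]{SK93} G.~M. Shroff and H.~B. Keller. Stabilization of unstable procedures: The recursive projection method. \emph{SIAM Journal on Numerical Analysis}, 1993.
\bibitem[Tropp(2012)]{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
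\bibitem[Varre and Flammarion(2022)]{VF22} A.~Varre and N.~Flammarion. Accelerated SGD for non-strongly-convex least squares. In \emph{COLT}, 2022.
\bibitem[Wan and Fang(2026)]{WF26} H.~Wan and C.~Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
\bibitem[Wu(1986)]{Wu86} C.~F.~J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Annals of Statistics}, 1986.
\bibitem[Yarotsky(2025)]{Yar25} D.~Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
\end{thebibliography}
\end{document}
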